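# A P-Matrix Theorem for Symmetric Cones and the Scope of Corrector–Predictor Path-Following

Claude

*Autonomous unpublished manuscript*

**Abstract** We define the staircase minors of a linear operator on a Euclidean Jordan algebra of rank $r$; on $\mathbb R^n$ they are the principal minors. We prove that they are all positive if and only if the linear complementarity problem over the symmetric cone has a unique solution for every right-hand side, depending Lipschitz continuously on it. An equivalent spectral condition leads to a handicap that is finite for all these operators, including nonmonotone ones on a single semidefinite or second-order cone. Given a bound $\kappa$ on the handicap and a starting point near the $\mu^0$-center, a corrector–predictor method with Nesterov–Todd steps needs $O((1+\kappa)\sqrt r\log(r\mu^0/\epsilon))$ iterations. Conversely, if its full corrector step is feasible throughout a neighborhood of fixed size for every right-hand side, then the handicap is finite.

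## 1 Introduction

This paper determines which linear operators give well-posed complementarity problems over a symmetric cone, and for which operators a full-step corrector–predictor interior-point method (IPM) works. Given a linear operator $M$ on a Euclidean Jordan algebra $\mathcal J$ with cone $\mathcal K$, and $q\in\mathcal J$, the problem $\mathrm{LCP}(M,q)$ is

$$s=Mx+q,\qquad x,s\in\mathcal K,\qquad \langle x,s\rangle=0 .$$

The operator is *globally uniquely solvable* (GUS) if there is exactly one solution for every $q$.

Convex quadratic minimization over $\mathcal K$ is a monotone special case. Kheirfam [1] gave a corrector–predictor method for convex quadratic symmetric cone optimization and proposed extending it to Cartesian $P_*(\kappa)$ problems, for which Luo and Xiu [2] had developed IPMs. That class relaxes monotonicity only across the simple factors of $\mathcal J$. On a single semidefinite or second-order cone it contains only monotone operators.

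Over the nonnegative orthant the theory is complete. Samelson, Thrall and Wesler [3] proved that GUS is equivalent to positivity of the principal minors. Fiedler and Pták [4] proved that the same matrices are those that reverse the sign of no nonzero vector. Their solution maps are Lipschitz continuous, with bounds given by Chen and Xiang [5]. Kojima et al. [6] showed that they have a finite handicap, which controls the complexity of IPMs.

Over other symmetric cones, Gowda and Song [7] and Gowda, Sznajder and Tao [8] found that the direct analogues of these properties are inequivalent. In particular, GUS with a Lipschitz solution map implies positivity of the minors attached to faces [8], but the converse fails. Sufficient conditions for unique solvability include the ultra P-property [9, 10] and the Cartesian P-property of Chen and Qi [11]. Chua and Yi [12] analyzed a continuation method under a uniform nonsingularity condition. Pang, Sun and Sun [13] characterized stability through directional derivatives. For one second-order cone, Yang and Yuan [14] characterized GUS, and the rank-two case of our minor criterion is a strict counterpart of their result.

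We recover the classical theory on every symmetric cone. The required minors are those on the positive eigenspaces of invertible Lyapunov operators. Their positivity is equivalent to GUS with a Lipschitz solution map, to stability of GUS under perturbation of $M$, and to a spectral form of non-reversal of signs (Theorem 3.2). We also characterize GUS itself (Theorem 3.1) and strong regularity of a solution (Corollary 3.1).

We then show that the method of [1], with suitable fixed parameters and a nearly central start, works for all $q$ exactly when a spectral handicap is finite (Theorems 5.1 and 5.2). To our knowledge, earlier iteration bounds of this type cover no nonmonotone operator on a simple algebra. Our dependence on $\kappa$ is the classical one; see [15] for recent work on that dependence over the orthant.

Section 2 collects the algebraic tools. Section 3 introduces the minors and proves the characterizations. The algorithm is stated in Sect. 4 and analyzed in Sect. 5. Section 6 concludes.

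## 2 Euclidean Jordan Algebra

The standard facts below can be found in [16]. Let $\mathcal J$ have rank $r$, identity $e$, inner product $\langle x,s\rangle=\mathrm{Tr}(x\circ s)$ and induced norm $\|\cdot\|$. Put $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. We write $\det$ for the determinant of an element and $\mathrm{Det}$ for that of an operator.

A pair $x,s\in\mathcal K$ is *complementary* if $\langle x,s\rangle=0$, or equivalently $x\circ s=0$. The complementary pairs are the pairs $(z_+,z_-)$ of positive and negative parts of elements $z\in\mathcal J$.

Orthogonal idempotents $p_1,\dots,p_m$ with sum $e$ give the orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J(p_i,p_j)$. For $a=\sum a_ip_i$, the operators $L(a)$ and $P(a)$ act on $\mathcal J(p_i,p_j)$ as the scalars $(a_i+a_j)/2$ and $a_ia_j$. The space $\mathcal J(p):=\mathcal J(p,p)$ is a subalgebra of rank $\mathrm{Tr}(p)$, with orthogonal projector $P(p)$. An element is singular iff it lies in some $\mathcal J(p)$ with $p\ne e$. If $x\in\mathcal K$ and $\langle x,p\rangle=0$, then $x\in\mathcal J(e-p)$.

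Let $G$ be the identity component of the automorphism group of $\mathcal K$. It is closed under adjoints and contains the positive definite operators $P(\exp a)=\exp(2L(a))$. Each $g\in G$ is such an operator followed by an algebra automorphism, and $P(gx)=gP(x)g^*$. We let $G$ act on pairs by

$$g\cdot(x,s)=(gx,g^{-*}s),\qquad g^{-*}:=(g^*)^{-1}.$$

This action preserves complementary pairs and maps the graph of $M$ to that of $g^{-*}Mg^{-1}$. For $x,s\in\mathrm{int}\,\mathcal K$, the Nesterov–Todd scaling point [17] is the unique $w\in\mathrm{int}\,\mathcal K$ with $P(w)s=x$.

We use three known results.

**Lemma 2.1**

(i) ([18]) *If $x,s\in\mathrm{int}\,\mathcal K$, then $P(x^{1/2})s$ and $P(s^{1/2})x$ have the same eigenvalues, and $\|P(x^{1/2})s-e\|\le\|x\circ s-e\|$.*

(ii) (Frobenius transformation, Lemma VI.3.1 in [16]) *For an idempotent $p$ and $y\in\mathcal J(p,e-p)$, there is $T\in G$ that preserves the $\mathcal J(p)$-component of every $u$ and adds $2y\circ P(p)u$ to its $\mathcal J(p,e-p)$-component.*

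(iii) (Finsler [19]) *If a quadratic form $\varphi$ is positive at all nonzero zeros of a quadratic form $\psi$, then $\varphi-\alpha\psi$ is positive definite for some $\alpha\in\mathbb R$.*

The next lemma splits off one singular value of a rectangular block.

**Lemma 2.2** *Let $p,p'$ be orthogonal idempotents and $0\ne z\in\mathcal J(p,p')$. There are primitive idempotents $c\in\mathcal J(p)$ and $c'\in\mathcal J(p')$ with $z\in\mathcal J(c,c')\oplus\mathcal J(e-c-c')$.*

*Proof* The automorphism $R=P(p-p')$ of $\mathcal J(p+p')$ satisfies $Rz=-z$. Choose in this subalgebra a primitive idempotent $u$ with $z\circ u=\lambda u$ and $\lambda\ne0$. Then $u'=Ru$ satisfies $z\circ u'=-\lambda u'$, so $u$ and $u'$ are orthogonal.

The idempotent $u+u'$ has trace two and is fixed by $R$. Hence it equals $c+c'$ with idempotents $c\in\mathcal J(p)$ and $c'\in\mathcal J(p')$. Since $0\neq u-u'\in\mathcal J(c,c')$, both are nonzero, and therefore primitive. Finally, $L(c+c')$ annihilates $z-\lambda(u-u')$. □

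For arbitrary $x,s\in\mathcal J$, put

$$x^{(1)}=x,\qquad x^{(2)}=P(x)s,\qquad x^{(k+2)}=P(x)P(s)x^{(k)}.$$

The *product eigenvalues* $\lambda_1,\dots,\lambda_r\in\mathbb C$ of $(x,s)$ are defined by

$$\sum_{i=1}^r\lambda_i^k=\langle x^{(k)},s\rangle,\qquad k=1,\dots,r. \tag{1}$$

By Newton's identities, they are the roots of a monic polynomial whose coefficients are polynomials in $(x,s)$, so they vary continuously. This is the generic minimum polynomial from the theory of Jordan pairs [20]. For symmetric matrices $X,S$, its roots are the eigenvalues of $XS$.

If $x\in\mathrm{int}\,\mathcal K$ and $u=P(x^{1/2})s$, then $x^{(k)}=P(x^{1/2})u^{k-1}$, so the $\lambda_i$ are the eigenvalues of $u$. Polynomial identities extend from an open set. Thus, for all pairs, (1) holds for every $k\ge1$, we have $\prod\lambda_i=\det x\det s$, and $(s,x)$ has the same product eigenvalues as $(x,s)$.

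**Lemma 2.3**

(i) *Product eigenvalues are invariant under $G$.*

(ii) *If $x,s\in\bigoplus_i\mathcal J(p_i)$, their product eigenvalues are those of the components taken together.*

(iii) *If $x\in\mathcal J(p)$, the product eigenvalues of $(x,s)$ are those of $(x,P(p)s)$ in $\mathcal J(p)$, completed by zeros.*

(iv) *Suppose that $x$ has no component in the negative eigenspaces of $L(a)$, and $s$ has none in the positive eigenspaces. Then projecting both elements onto $\ker L(a)$ preserves the product eigenvalues.*

*Proof* In (i)–(iii), compare the right-hand sides of (1). For (i), the element $x^{(k)}$ becomes $gx^{(k)}$. For (ii), it is computed componentwise. For (iii), it is unchanged, because $P(P(p)u)=P(p)P(u)P(p)$ for $u=x$ and $u=s$. For (iv), apply (i) with $g=\exp(-tL(a))$ and let $t\to\infty$. □

Define

$$\pi(x,s):=\frac12\sum_{i=1}^r\bigl(|\lambda_i|+\mathrm{Re}\,\lambda_i\bigr).$$

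We call $(x,s)$ *sign-reversing* if $\pi(x,s)=0$, that is, if all $\lambda_i$ lie in $(-\infty,0]$. The following proof uses the minimal-vector idea of Kempf and Ness [21].

**Lemma 2.4** *For all $x,s\in\mathcal J$,*

$$\inf_{w\in\mathrm{int}\,\mathcal K}\bigl\|P(w)^{1/2}x+P(w)^{-1/2}s\bigr\|^2=4\pi(x,s).$$

*Proof* We have $g^*g=P(g^*e)$ and $\langle x,s\rangle=\sum\lambda_i$. It therefore suffices to show that the infimum of $\|gx\|^2+\|g^{-*}s\|^2$ over $G$ is $2\sum|\lambda_i|$.

Let $(x',s')$ have least norm in the closure of the orbit. It has the same product eigenvalues as $(x,s)$. Differentiating along $\exp(tL(a))$ gives $\langle a,x'^2-s'^2\rangle=0$ for all $a$. Write $x'^2=s'^2=\sum\rho_j^2p_j$ with distinct $\rho_j\ge0$. Then

$$x'=\sum\rho_j\xi_j,\qquad s'=\sum\rho_j\eta_j,\qquad \xi_j,\eta_j\in\mathcal J(p_j),\qquad \xi_j^2=\eta_j^2=p_j .$$

The operators $P(\xi_j)$ and $P(\eta_j)$ are isometries of $\mathcal J(p_j)$. Hence the power sums (1) of $(\xi_j,\eta_j)$ are bounded in $k$, and its product eigenvalues in $\mathcal J(p_j)$ have modulus at most one. Their product is $\pm1$, so all have modulus one. Lemma 2.3(ii) gives

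$$\sum|\lambda_i|=\sum\rho_j^2\,\mathrm{Tr}(p_j)=\|x'\|^2=\|s'\|^2. \qquad\square$$

## 3 The New Principal Minors

**Definition 3.1** A *staircase* is the sum $V$ of the positive eigenspaces of an invertible operator $L(a)$, $a\in\mathcal J$. With $\Pi_V$ the orthogonal projector onto $V$, the corresponding *staircase minor* of $M$ is $\mathrm{Det}(\Pi_VM|_V)$. It equals one when $V=\{0\}$.

In $\mathbb R^n$, the staircases are the coordinate subspaces. For real symmetric matrices, choose an orthonormal basis with $a=\mathrm{diag}(a_1\ge\dots\ge a_r)$. Then $V$ consists of the matrices supported on the symmetric Young diagram $\{(i,j):a_i+a_j>0\}$. Faces of the cone account only for the square diagrams.

### 3.1 Limits of Scalings

Put $D_w:=(I+P(w))^{-1}$ for $w\in\mathrm{int}\,\mathcal K$, and let $\mathcal D$ be the closure of this family. It is compact and connected and contains $0$. We write $\mathcal D(f)$ for the same set in a subalgebra $\mathcal J(f)$. Define

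$$E(D):=\{(x,s):x=D(x-s)\},\qquad \delta_M(D):=\mathrm{Det}(MD+I-D).$$

Then $E(D_w)=\{(x,-P(w)x):x\in\mathcal J\}$ and $E(\Pi_V)=V\times V^\perp$. The minor on $V$ is $\delta_M(\Pi_V)$. Substituting $h=x-Mx$ shows that

$$\delta_M(D)=0\iff (x,Mx)\in E(D)\ \text{ for some }x\ne0. \tag{2}$$

Let $f$ be an idempotent, and partition $M$ along $\mathcal J(f)^\perp\oplus\mathcal J(f)$. Suppose that $H$ acts on the first summand and $\delta_M(H\oplus0)\ne0$. Schur's formula gives

$$\begin{aligned}\delta_M(H\oplus D')&=\delta_M(H\oplus0)\,\delta_{M_H}(D'),\\ M_H&:=M_{22}-M_{21}H(M_{11}H+I-H)^{-1}M_{12}.\end{aligned} \tag{3}$$

Jordan frames form a compact set, and the Peirce projectors depend continuously on the frame. Hence every $D\in\mathcal D$ is the limit of operators $D_{\exp a^k}$, where $a^k=\sum a_i^kc_i$ for one fixed frame and $a_1^k\ge\dots\ge a_r^k$. We may assume that all sequences $a_i^k\pm a_j^k$ converge in $[-\infty,\infty]$. Then

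$$D\ \text{ acts on }\mathcal J(c_i,c_j)\text{ as }\ \lim_k\bigl(1+\exp(a_i^k+a_j^k)\bigr)^{-1}. \tag{4}$$

We call $D$ a *boundary element* if $\|a^k\|\to\infty$. Otherwise $D$ is some $D_w$.

**Lemma 3.1**

(i) *A pair is sign-reversing iff it lies in $E(D)$ for some $D\in\mathcal D$.*

(ii) *The projectors in $\mathcal D$ are exactly the $\Pi_V$ with $V$ a staircase.*

(iii) *If all staircase minors of $M$ are positive, then so are those of $M^{-1}$, of $g^*Mg$ for $g\in G$, and of $P(p)M|_{\mathcal J(p)}$ for every idempotent $p$.*

*Proof* (i) The action of $P(w)^{1/2}$ maps a pair in $E(D_w)$ to a pair $(u,-u)$, which is sign-reversing. Limits preserve this property. Conversely,

$$x-D_w(x-s)=D_wP(w)^{1/2}\bigl(P(w)^{1/2}x+P(w)^{-1/2}s\bigr),$$

and $\|D_wP(w)^{1/2}\|\le\frac12$. Apply Lemma 2.4 and the compactness of $\mathcal D$.

(ii) If $a$ defines $V$, then $D_{\exp(-ta)}\to\Pi_V$ as $t\to\infty$. If $D$ in (4) is a projector, then its range is the staircase defined by $-a^k$ for large $k$.

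(iii) The space $\mathcal J$ is a staircase, and orthogonal complements of staircases are staircases. The first claim follows from $\delta_{M^{-1}}(D)=\delta_M(I-D)/\mathrm{Det}\,M$.

Next, $g\cdot E(D_w)=E(D_{g^{-*}w})$. Passing to limits gives $gV\times(gV)^\perp\subseteq E(D)$ for some $D\in\mathcal D$. Thus $D=\Pi_{gV}$, and $gV$ is a staircase by (ii). The sign of a minor is the sign of the determinant of $[\langle u_i,Mu_j\rangle]$ in any basis of the subspace. So the minor of $g^*Mg$ on $V$ has the sign of the minor of $M$ on $gV$.

Finally, a staircase of $\mathcal J(p)$ defined by $a$ is the staircase of $\mathcal J$ defined by $a-t(e-p)$ for large $t$. □

### 3.2 Differences of Complementary Pairs

The following lemma connects sign reversal with uniqueness.

**Lemma 3.2** *A pair $(x,s)$ is a difference of two complementary pairs iff, for some $g\in G$ and some Jordan frame,*

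$$g\cdot(x,s)=\Bigl(\sum\xi_ic_i,\sum\eta_ic_i\Bigr)\quad\text{with all }\ \xi_i\eta_i\le0.$$

*In particular, every such difference is sign-reversing, and every pair in $E(D_w)$ is such a difference.*

*Proof* A pair $(\xi,\eta)$ of the displayed form is the difference of the complementary pairs $(\xi_+,\eta_+)$ and $(\xi_-,\eta_-)$.

For the converse, we use induction on $r$. Let $(x,s)=(x_1,s_1)-(x_2,s_2)$ with complementary pairs, and put $\bar x=x_1+x_2$ and $\bar s=s_1+s_2$. If both sums are interior, scaling lets us assume $\bar x=\bar s$. Then $x_1-s_2=s_1-x_2$, and

$$\|x_1-s_2\|^2=\langle x_1-s_2,s_1-x_2\rangle=-\langle x_1,x_2\rangle-\langle s_1,s_2\rangle\le0.$$

Hence $s=-x$, as required.

Otherwise we may assume, by symmetry, that $\bar x$ is singular. The case $\bar x=0$ is trivial. So let $\bar x$ be interior in the cone of $\mathcal J(p)$, where $p\ne0,e$. Then $x_1,x_2\in\mathcal J(p)$.

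Let $p_0$ be the spectral idempotent of $P(p)\bar s$ in $\mathcal J(p)$ for the eigenvalue zero. Since $\langle p_0,\bar s\rangle=0$, the $\mathcal J(p,e-p)$-component of $\bar s$ lies in $\mathcal J(p-p_0,e-p)$. On this space $L(P(p)\bar s)$ is invertible, so Lemma 2.1(ii) gives $T\in G$ that removes this component. Moreover, $P(p)T=P(p)$, so $T^{-*}$ fixes $\mathcal J(p)$ pointwise.

After acting by $T^{-*}$, the $\mathcal J(p,e-p)$-components of $s_1$ and $s_2$ are $u$ and $-u$ for some $u$. The corresponding components of $x_j\circ s_j=0$ give $x_1\circ u=x_2\circ u=0$. Thus $\bar x\circ u=0$, and so $u=0$.

Now apply the induction hypothesis in $\mathcal J(p)$. Discarding an algebra automorphism, we may take the resulting transformation to be $P(y)$ with $y$ interior in the cone of $\mathcal J(p)$. Extend it as $P(y+e-p)$. The $\mathcal J(e-p)$-component of $x$ is zero, so diagonalizing that component of $s$ completes the frame. □

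Recall from [8] that $M$ has the *P-property* if $x=0$ whenever $x$ and $Mx$ share a Jordan frame and $x\circ Mx\in-\mathcal K$. The sufficient condition for GUS in [9, 10] requires this of all principal subtransformations of all $g^*Mg$. Omitting the subtransformations gives an exact condition.

**Theorem 3.1** *The operator $M$ is GUS iff $g^*Mg$ has the P-property for every $g\in G$.*

*Proof* The solutions of $\mathrm{LCP}(M,q)$ correspond to those of $F(z)=-q$, where $F(z):=Mz_+-z_-$. The map $F$ is injective iff the graph of $M$ contains no nonzero difference of complementary pairs. By Lemma 3.2, this is the stated condition. An injective $F$ is open by invariance of domain. Since it is also positively homogeneous, it is onto. □

### 3.3 From Minors to Sign Reversal

On the orthant, $\delta_M$ is multi-affine, so its positivity at the projectors of $\mathcal D$ implies its positivity on $\mathcal D$. On other cones we obtain this implication by induction on the rank. The second-order cone requires a separate argument.

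**Lemma 3.3** *Let $\mathcal J$ be simple of rank two, and let all staircase minors of $M$ be positive. Then $(x,Mx)$ is sign-reversing only for $x=0$.*

*Proof* Write $u=(u_0,\bar u)$, so that $\det u=u_0^2-|\bar u|^2$. Put $\hat u=(u_0,-\bar u)$ and $\varphi(u)=\frac12\langle u,Mu\rangle$.

Lines spanned by primitive idempotents are staircases. The minors of $M$ and $M^{-1}$ on these lines show that $\varphi(u)>0$ whenever $u\ne0$ and either $\det u=0$ or $\det Mu=0$. By Lemma 2.1(iii), there are $\alpha_1,\alpha_2\in\mathbb R$ with

$$\varphi(u)>\alpha_1\det u,\qquad \varphi(u)>\alpha_2\det Mu\qquad(u\ne0). \tag{5}$$

Suppose that $x\ne0$, $s=Mx$, and $(x,s)$ is sign-reversing. Its product eigenvalues are the roots of $\lambda^2-2\varphi(x)\lambda+\det x\det s$. Since $\varphi(x)\le0$, neither determinant vanishes. Hence

$$\varphi(x)<0,\qquad 0<\det x\det s\le\varphi(x)^2 .$$

First let both determinants be positive. Then $\alpha_1<0$ and $\pm s\in\mathrm{int}\,\mathcal K$ for one sign. Every nonzero $u\in s^\perp$ therefore has $\det u<0$, and so $\varphi(u)>0$. In a basis consisting of $x$ and a basis of $s^\perp$, the matrix $[\langle u_i,Mu_j\rangle]$ is block triangular. One diagonal block is $2\varphi(x)<0$, and the other has positive definite symmetric part. This contradicts $\mathrm{Det}\,M>0$.

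Now let both determinants be negative. Then $\alpha_1,\alpha_2>0$. For $u\ne0$ and $t>0$, (5) gives

$$\det(Mu-t\hat u)=\det Mu-2t\varphi(u)+t^2\det u<\psi(t)\varphi(u),$$

where $\psi(t)=1/\alpha_2-2t+t^2/\alpha_1$. If $\psi(t)=0$, the linear map $u\mapsto Mu-t\hat u$ would be injective and would omit $e$, which is impossible. Thus $\psi>0$ on $[0,\infty)$, and $\det(s-t\hat x)<0$ for all $t>0$. But at $t=\varphi(x)/\det x>0$ this determinant equals

$$\frac{\det x\det s-\varphi(x)^2}{\det x}\ge0,$$

a contradiction. □

**Lemma 3.4** *Let $\mathcal J$ be any Euclidean Jordan algebra, and let all staircase minors of $M$ be positive. Then $(x,Mx)$ is sign-reversing only for $x=0$.*

*Proof* We use induction on $r$. The case $r=1$ is clear. By Lemma 3.3, we may assume that $r\ge2$ and that $\mathcal J$ is not simple of rank two. Let

$$U:=\{x\ne0:(x,Mx)\text{ is sign-reversing}\}.$$

Lemma 3.1(iii) allows us to transform $M$ and its graph by $G$ at any point.

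*Step 1. If $x\in U$, then $x$ and $Mx$ are invertible.*

Suppose $x\in\mathcal J(p)$ with $p\ne e$. By Lemma 2.3(iii), the pair $(x,P(p)Mx)$ is sign-reversing in $\mathcal J(p)$. This contradicts the induction hypothesis for $P(p)M|_{\mathcal J(p)}$. The same argument for $M^{-1}$ applies to $Mx$.

*Step 2. A family on which $\delta_M$ does not vanish.*

Let $c,c'$ be orthogonal primitive idempotents with $f:=e-c-c'\ne0$. For $t\in[0,1]$, define $H_t$ on $\mathcal J(f)^\perp$ by

$$H_t=\begin{cases}0&\text{on }\mathcal J(c)\oplus\mathcal J(c,f),\\ tI&\text{on }\mathcal J(c,c'),\\ I&\text{on }\mathcal J(c')\oplus\mathcal J(c',f).\end{cases}$$

We claim that

$$\delta_M(H_t\oplus D')\ne0\qquad\text{for all }D'\in\mathcal D(f). \tag{6}$$

These operators belong to $\mathcal D$. Indeed, for $0<t<1$ and $D'=D_u$, take $w=\rho(t^{-1}-1)c+u+\rho^{-1}c'$ and let $\rho\to\infty$. The other cases follow by closure.

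Let $V$ be a staircase of $\mathcal J(f)$, defined by $a'$, and let $(\xi,\eta)\in E(H_t\oplus\Pi_V)$. Lemma 2.3(iv) applies with $a=a'+\rho(c'-c)$ for large $\rho$. Here $\ker L(a)=\mathcal J(c,c')$, and its elements are singular because $f\ne0$. Hence $\det\xi\det\eta=0$.

By Step 1, Lemma 3.1(i) and (2), it follows that $\delta_M(H_t\oplus\Pi_V)\ne0$ for every $t$. At $t=0$, this number is a staircase minor by Lemma 3.1(ii). It is therefore positive for all $t\in[0,1]$.

Taking $V=\{0\}$ shows that (3) applies, and then all staircase minors of $M_{H_t}$ are positive. The induction hypothesis, Lemma 3.1(i) and (2) show that $\delta_{M_{H_t}}$ has no zero on $\mathcal D(f)$. This proves (6).

*Step 3. If $x\in U$, then $(x,Mx)\notin E(D)$ for every boundary element $D$.*

Suppose otherwise, put $s=Mx$, and use (4). If $a_1^k+a_r^k\to+\infty$, then $x\in\mathcal J(e-c_1)$. If the limit is $-\infty$, then $s\in\mathcal J(e-c_r)$. Step 1 excludes both cases. So the limit is finite, and $\alpha_k:=a_1^k\to\infty$.

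Let $p$ be the sum of those $c_i$ for which $a_i^k-\alpha_k$ has a finite limit. Let $p'$ be the sum of those for which $a_i^k+\alpha_k$ has a finite limit. Denote these finite limits by $b_i$, put $b_i=0$ for the other indices, and let $b=\sum b_ic_i$. Acting by $\exp L(b)$ replaces $a^k$ by $a^k-b$. We may thus assume that $a_i^k=\alpha_k$ for the indices of $p$, and $a_i^k=-\alpha_k$ for those of $p'$.

With $m=e-p-p'$, formula (4) now gives

$$D=\begin{cases}0&\text{on }\mathcal J(p)\oplus\mathcal J(p,m),\\ \frac12I&\text{on }\mathcal J(p,p'),\\ I&\text{on }\mathcal J(p')\oplus\mathcal J(p',m).\end{cases}$$

So the $\mathcal J(p,p')$-components of $x$ and $s$ are $z$ and $-z$ for some $z$. We have $z\ne0$, since otherwise $x\in\mathcal J(e-p)$. In particular $\mathcal J\neq\mathbb R\oplus\mathbb R$, and so $r\ge3$.

Choose $c,c'$ by Lemma 2.2, and put $f=e-c-c'\neq0$. Since $a^k$ is constant on $p$ and on $p'$, the frame can be chosen to contain $c$ and $c'$. Hence $D$ restricts to some $D'\in\mathcal D(f)$. The operators $D$ and $H_{1/2}\oplus D'$ differ only on

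$$\mathcal J(c,p'-c')\oplus\mathcal J(p-c,c'),$$

where $x$ and $s$ have zero components. Thus $(x,s)\in E(H_{1/2}\oplus D')$, contradicting (2) and (6).

*Step 4. The set $U$ is empty.*

Let $x\in U$. By Lemma 3.1(i) and Step 3, $Mx=-P(w)x$ for some $w\in\mathrm{int}\,\mathcal K$. After acting by $P(w)^{1/2}$, we may assume $Mx=-x$.

If $y\circ x=0$ for some $y\ne0$, then $P(\exp ty)x=x$, so $(x,-x)\in E(D_{\exp ty})$ for all $t$. Letting $t\to\infty$ contradicts Step 3. Therefore $L(x)$ is invertible.

The derivative of $w\mapsto P(w)x$ at $e$ is $2L(x)$. Hence $(u,w)\mapsto(u,-P(w)u)$ is a local diffeomorphism at $(x,e)$, and all pairs near $(x,-x)$ are sign-reversing. Thus $U$ is open. It is also closed in the connected set $\mathcal J\setminus\{0\}$, and by Step 1 it contains no primitive idempotent. So $U=\emptyset$. □

### 3.4 The Equivalence Theorem

**Definition 3.2** The *handicap* $\kappa(M)\in[0,\infty]$ is the infimum of all $\kappa\ge0$ such that

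$$\langle x,Mx\rangle+4\kappa\,\pi(x,Mx)\ge0\qquad\text{for all }x\in\mathcal J. \tag{7}$$

On $\mathbb R^n$, (7) is the $P_*(\kappa)$ condition of [6]. The Cartesian $P_*(\kappa)$ condition is (7) with $\pi$ replaced by the sum of the positive parts of the inner products in the simple factors. That sum is at most $\pi$, so Cartesian $P_*(\kappa)$ operators have $\kappa(M)\le\kappa$. By Lemma 2.4, (7) is equivalent to

$$\langle x,Mx\rangle\ge-\kappa\bigl\|P(w)^{1/2}x+P(w)^{-1/2}Mx\bigr\|^2\qquad(x\in\mathcal J,\ w\in\mathrm{int}\,\mathcal K). \tag{8}$$

**Theorem 3.2** *For a linear operator $M$ on a Euclidean Jordan algebra, the following are equivalent.*

(a) *All staircase minors of $M$ are positive.*

(b) *For every $x\ne0$, the pair $(x,Mx)$ has a product eigenvalue outside $(-\infty,0]$.*

(c) *$M$ is GUS, and the solution $x(q)$ is Lipschitz continuous in $q$.*

(d) *$M+P(w)$ is invertible for all $w\in\mathrm{int}\,\mathcal K$, and $\beta(M):=\sup_w\|(M+P(w))^{-1}\|<\infty$.*

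(e) *All operators near $M$ are GUS.*

(f) *All operators near $M$ have finite handicap.*

*In that case $\beta(M)$ is the least Lipschitz constant in* (c)*, and $\kappa(M)\le2\beta(M)^2\|M\|^2$.*

*Proof* Lemma 3.4 is (a) ⇒ (b). By Lemma 3.1(i) and (2), (b) says that $\delta_M$ has no zero on $\mathcal D$. Since $\mathcal D$ is connected and $\delta_M(0)=1$, this implies (a).

Put $N_D=MD+I-D$. For $D=D_w$ we have

$$(M+P(w))^{-1}=DN_D^{-1},\qquad N_D^{-1}=I+(I-M)(M+P(w))^{-1},$$

whenever either inverse exists. With compactness, these identities give (b) ⇔ (d).

Assume (b). By Theorem 3.1, $M$ is GUS. By Lemmas 3.2 and 3.1(i), the difference of the solution pairs for $q$ and $q'$ is $(Dh,Dh-h)$ for some $h$ and some $D\in\mathcal D$. Then $N_Dh=q'-q$, so

$$\|x(q)-x(q')\|=\|DN_D^{-1}(q'-q)\|\le\beta(M)\|q-q'\|.$$

Conversely, assume (c) with constant $\ell$. Each pair $(u,-P(w)u)$ is a difference of complementary pairs. These solve problems whose right-hand sides differ by $-(M+P(w))u$. Hence $\|u\|\le\ell\|(M+P(w))u\|$, which gives (d) and $\beta(M)\le\ell$.

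For the handicap, put $\beta=\beta(M)$, $W=P(w)$, $B=(M+W)^{-1}$ and $h=W^{1/2}x+W^{-1/2}Mx$. Then $x=BW^{1/2}h$, and

$$\|BW^{1/2}\|^2=\|(I-BM)B^*\|\le(1+\beta\|M\|)\beta .$$

Letting $w\to0$ shows that $\beta\|M\|\ge1$. Therefore $\langle x,Mx\rangle\ge-\|M\|\|x\|^2\ge-2\beta^2\|M\|^2\|h\|^2$, which is (8).

Since $\mathcal D$ is compact, (b) is an open condition on $M$. It thus implies (e) and (f).

Finally, suppose that (b) fails at $x\ne0$. Then $(x,Mx)$ is a limit of pairs $(u,-P(w)u)$. Hence there are arbitrarily small rank-one perturbations $M'$ of $M$ with $M'u=-P(w)u$ and $u\ne0$. Such an operator is not GUS by Lemma 3.2, and it violates (8) for every $\kappa$. So (e) and (f) fail. □

There is also a local form. Following Robinson [22], a solution $(\bar x,\bar s)$ is *strongly regular* if every nearby $q$ has exactly one nearby solution, depending Lipschitz continuously on $q$. The next result extends his P-matrix criterion.

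**Corollary 3.1** *Let $(\bar x,\bar s)$ solve $\mathrm{LCP}(M,\bar q)$. Let $f$ be the spectral idempotent of $\bar x+\bar s$ for the eigenvalue zero, and put $H=L(\bar x+\bar s)^{-1}L(\bar x)$ on $\mathcal J(f)^\perp$. The solution is strongly regular iff $\delta_M(H\oplus0)\ne0$ and all staircase minors of $M_H$ are positive.*

*Proof* Let $\mathcal T$ be the closed cone of limits of positive multiples of differences of complementary pairs tending to $(\bar x,\bar s)$. Put $\bar z=\bar x-\bar s$. By invariance of domain, strong regularity means that $\|F(z)-F(z')\|\ge\gamma\|z-z'\|$ near $\bar z$ for some $\gamma>0$. Equivalently, the graph of $M$ meets $\mathcal T$ only at zero. By (2), (3) and Theorem 3.2, it suffices to prove

$$\mathcal T=\bigcup_{D'\in\mathcal D(f)}E(H\oplus D').$$

Let $(\xi,\eta)\in\mathcal T$. Subtracting the equations $x\circ s=0$ gives $\bar s\circ\xi+\bar x\circ\eta=0$. This says that $\xi=H(\xi-\eta)$ in the $\mathcal J(f)^\perp$-components. The pair is also sign-reversing by Lemma 3.2. Apply Lemma 2.3(iv) with $a=\mathrm{sign}(\bar z)$, and then Lemma 2.3(ii). It follows that the $\mathcal J(f)$-component $(\xi_f,\eta_f)$ is sign-reversing. This proves one inclusion.

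For the other, fix $h$ and consider the bounded quotients

$$t^{-1}\bigl((\bar z+th)_+-\bar x,\ (\bar z+th)_--\bar s\bigr),\qquad t\downarrow0.$$

Every limit point $(\xi,\eta)$ lies in $\mathcal T$ and satisfies $\xi-\eta=h$, $\xi_f,\eta_f\in\mathcal K$ and $\langle\xi_f,\eta_f\rangle\le0$. Hence $(\xi_f,\eta_f)=((h_f)_+,(h_f)_-)$, and the limit exists. Subtract the quotients for two choices of $h$. By Lemma 3.2, the resulting elements of $\mathcal T$ include every $E(H\oplus D_u)$. Taking the closure finishes the proof. □

### 3.5 Two Examples

*Example 3.1* On a second-order cone, the staircases are $\{0\}$, $\mathbb Rc$, $c^\perp$ and $\mathcal J$, with $c$ primitive. Condition (a) reads

$$\mathrm{Det}\,M>0,\qquad \langle c,Mc\rangle>0,\qquad\langle c,M^{-1}c\rangle>0\quad\text{for all primitive }c.$$

For $M(t,u)=(t,\zeta u)$ on $\mathbb R\times\mathbb C^m$, with $\zeta\neq0$, this means $\mathrm{Re}\,\zeta>-1$ and $\mathrm{Re}\,\zeta^{-1}>-1$. The value $\zeta=-\frac12+i$ qualifies, although $\langle x,Mx\rangle$ is negative definite on a hyperplane. For $\zeta=-\frac12$, all face minors are positive, but $M$ is not GUS because $M+\frac12I$ is singular.

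*Example 3.2* On real symmetric matrices, let $M(X)=AXA^T$, where $A=A_0+A_1$ with $A_0$ symmetric positive definite and $A_1$ skew-symmetric. This operator is known to be GUS [9].

In any orthonormal basis, $A=U_1^T\mathrm{diag}(d)U_2$ with unit upper triangular $U_1,U_2$ and all $d_i>0$. The maps $X\mapsto U_kXU_k^T$ act with determinant one on each Young-diagram subspace. Each staircase minor is therefore a product of factors $d_id_j$, and (a) holds.

Put $t=\|A_0^{-1/2}A_1A_0^{-1/2}\|_2=\tan\phi$ with $0\le\phi<\pi/2$. We claim that

$$1+4\kappa(M)=\max\{1,t^2\}.$$

Indeed, if $XAXA^Tu=\lambda u$ with $u\ne0$, and $y=XA^Tu$, then $\lambda=y^*Ay/u^*Au$. Thus $\lambda=0$ or $|\arg\lambda|\le2\phi$. It follows that $\mathrm{Re}\,\lambda+2\kappa(|\lambda|+\mathrm{Re}\,\lambda)\ge0$ whenever $\kappa\geq0$ and $1+4\kappa\ge t^2$.

For sharpness when $t>1$, reduce by congruence to $A_0=I$. On some invariant plane, $A$ is a positive multiple of a rotation through $\phi$. Let $X$ be a reflection on this plane and zero on its complement. The nonzero product eigenvalues then have arguments $\pm2\phi$.

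So for $t>1$ the operator is nonmonotone and lies in no Cartesian $P_*(\kappa)$ class, while its handicap depends only on $t$.

## 4 The Corrector–Predictor Algorithm

We use the directions and the proximity measure of [1]. For $x,s\in\mathrm{int}\,\mathcal K$ with scaling point $w$, and $\mu>0$, put

$$v:=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad \sigma(x,s;\mu):=\|e-v\|,$$

$$d_x:=\frac{P(w)^{-1/2}\Delta x}{\sqrt\mu},\qquad d_s:=\frac{P(w)^{1/2}\Delta s}{\sqrt\mu}.$$

Both steps solve a system of the form

$$\Delta s=M\Delta x,\qquad d_x+d_s=h. \tag{9}$$

Assume $\kappa(M)\le\kappa<\infty$, and put $\bar\kappa=1+4\kappa$. Inequality (8), applied with $w^{-1}$, gives $\langle d_x,d_s\rangle\ge-\kappa\|h\|^2$. Hence $\|d_x-d_s\|^2\le\bar\kappa\|h\|^2$, and (9) has a unique solution. From $4\,d_x\circ d_s=h^2-(d_x-d_s)^2$ we obtain

$$\|d_x\circ d_s\|\le\tfrac12\bar\kappa\|h\|^2. \tag{10}$$

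Figure 1 states the method.

---

**Input:** $\epsilon>0$; a finite bound $\kappa\ge\kappa(M)$; $\tau=\dfrac1{8\bar\kappa}$; $\theta=\dfrac1{4\bar\kappa\sqrt r}$; $\mu=\mu^0>0$; and $x,s\in\mathrm{int}\,\mathcal K$ with $s=Mx+q$ and $\sigma(x,s;\mu)\le\tau$.

**While** $\langle x,s\rangle>\epsilon$:

1. Solve (9) with $h=e-v$, and add $(\Delta x,\Delta s)$ to $(x,s)$.
2. Recompute $w$ and $v$, solve (9) with $h=-\theta v$, and add $(\Delta x,\Delta s)$ to $(x,s)$.
3. Replace $\mu$ by $(1-\theta)\mu$.

---

**Fig. 1** The corrector–predictor method for operators of finite handicap

## 5 Analysis

The estimates follow the pattern of [1], with (10) in place of monotonicity. Throughout, $x^+=x+\Delta x$ and $s^+=s+\Delta s$. One lemma serves both steps.

**Lemma 5.1** *Let $\mu^+>0$. Suppose that $(v+\alpha d_x)\circ(v+\alpha d_s)\in\mathrm{int}\,\mathcal K$ for $0\le\alpha\le1$, and*

$$\Bigl\|e-\frac{\mu}{\mu^+}(v+d_x)\circ(v+d_s)\Bigr\|\le\omega<1.$$

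*Then $x^+,s^+\in\mathrm{int}\,\mathcal K$ and $\sigma(x^+,s^+;\mu^+)\le\omega/(1+\sqrt{1-\omega})$.*

*Proof* If a factor reached the boundary of $\mathcal K$, some primitive idempotent $c$ would annihilate it. The Jordan product would then be orthogonal to $c$, contrary to the hypothesis. So both factors stay interior.

Let $v^+$ be the new scaled point. By Lemma 2.3(i), the eigenvalues of $(v^+)^2$ are $\mu/\mu^+$ times the product eigenvalues of $(v+d_x,v+d_s)$. Lemma 2.1(i) gives $\|e-(v^+)^2\|\le\omega$. Now use $|1-\lambda|=|1-\lambda^2|/(1+\lambda)$ for each eigenvalue $\lambda\ge\sqrt{1-\omega}$ of $v^+$. □

### 5.1 The Affine-Scaling Step

The next lemma is stated so that it also covers the initialization in Sect. 5.4.

**Lemma 5.2** *Let $\sigma(x,s;\mu)\le0.56\tau$ and $0\le\vartheta\le\frac14$. Suppose that $d_x+d_s=-\vartheta v$ and $\|d_x\circ d_s\|\le3\tau/8$. Then $x^+,s^+\in\mathrm{int}\,\mathcal K$ and $\sigma(x^+,s^+;(1-\vartheta)\mu)\le\tau$.*

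*Proof* Since $\tau\le\frac18$, the eigenvalues of $v$ lie in $[0.93,1.07]$. Therefore

$$(v+\alpha d_x)\circ(v+\alpha d_s)=(1-\alpha\vartheta)v^2+\alpha^2d_x\circ d_s$$

has smallest eigenvalue at least $\frac34(0.93)^2-\frac3{64}>0$. Also,

$$\|e-v^2\|+\frac{\|d_x\circ d_s\|}{1-\vartheta}\le2.07\cdot0.56\,\tau+\frac\tau2\le1.66\,\tau.$$

Lemma 5.1 bounds the new proximity by $1.66\tau/1.89<\tau$. □

### 5.2 The Corrector Step

**Lemma 5.3** *If $\sigma(x,s;\mu)\le\tau$, then the full step with $h=e-v$ gives $x^+,s^+\in\mathrm{int}\,\mathcal K$ and $\sigma(x^+,s^+;\mu)\le0.56\tau$.*

*Proof* By (10), $\|d_x\circ d_s\|\le\tau/16$. The product along the step is $(1-\alpha)v^2+\alpha v+\alpha^2d_x\circ d_s$. Its smallest eigenvalue is at least $(1-\tau)^2-\tau/16>0$. Lemma 5.1 applies with $\omega=17\tau/16$, and $1+\sqrt{1-\omega}\ge1.93$. □

### 5.3 Complexity Bound and Its Converse

**Theorem 5.1** *Let $\kappa(M)\le\kappa<\infty$ and $0<\epsilon<2r\mu^0$. With the input specified in Fig. 1, the algorithm is well defined. It returns $x,s\in\mathrm{int}\,\mathcal K$ with $s=Mx+q$ and $\langle x,s\rangle\le\epsilon$ after at most*

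$$\Bigl\lceil4(1+4\kappa)\sqrt r\,\log\frac{2r\mu^0}{\epsilon}\Bigr\rceil$$

*iterations.*

*Proof* After the corrector step, $\sigma\le0.56\tau$ and $\|v\|\le1.07\sqrt r$. For the affine-scaling step, (10) gives

$$\|d_x\circ d_s\|\le\tfrac12\bar\kappa\theta^2(1.07)^2r<3\tau/8.$$

Lemma 5.2 restores $\sigma\le\tau$. After $k$ iterations we thus have $\langle x,s\rangle=\mu\|v\|^2\le2r\mu^0(1-\theta)^k$, which gives the bound. □

No other fixed choice of parameters lets the method treat all right-hand sides for a larger class of operators.

**Theorem 5.2** *Let $M$ be arbitrary and $0<\tau<1$. Suppose that, for every $q$, every $\mu>0$ and every strictly feasible pair with $\sigma(x,s;\mu)\le\tau$, the corrector system is solvable and its full step lies in $\mathcal K\times\mathcal K$. Then $\kappa(M)\le r/\tau^2$.*

*Proof* Fix $w\in\mathrm{int}\,\mathcal K$ and $h$ with $\|h\|=\tau$. Put

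$$v=e-h,\qquad x=P(w)^{1/2}v,\qquad s=P(w)^{-1/2}v,\qquad q=s-Mx,\qquad\mu=1.$$

This pair is strictly feasible, has scaling point $w$, and has proximity $\tau$. So (9) is solvable for every such $h$, and is therefore nonsingular. Feasibility of the full step gives

$$0\le\langle v+d_x,v+d_s\rangle=r-\mathrm{Tr}(h)+\langle d_x,d_s\rangle .$$

Averaging over $h$ and $-h$ yields $\langle d_x,d_s\rangle\ge-(r/\tau^2)\|h\|^2$. By homogeneity, and since $w$ is arbitrary, (8) holds with $\kappa=r/\tau^2$. □

### 5.4 Finding a Starting Point

For the operators of Theorem 3.2, no starting point has to be supplied. Dividing $M$ and $q$ by $\|M\|$, we may normalize $M$.

**Theorem 5.3** *Let all staircase minors of $M$ be positive, let $\|M\|=1$, and let a bound $\beta\ge\beta(M)$ be given. For every $q\ne0$ and $0<\epsilon<1$, a strictly feasible pair with $\langle x,s\rangle\le\epsilon\|q\|^2$ can be found by solving*

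$$O\Bigl(\beta^2\sqrt r\,\log\frac{2r}{\epsilon}\Bigr)$$

*Newton systems.*

*Proof* We have $\beta\geq1$, and Theorem 3.2 allows $\kappa=2\beta^2$. Put $\mu=\|q\|^2$. The pair $x=s=\sqrt\mu\,e$ is exactly centered for $q^0=\sqrt\mu\,(e-Me)$, and $\|q-q^0\|\le3\sqrt{r\mu}$.

Let $N=\lceil7\beta\sqrt{r/\tau}\rceil$ and $u=(q-q^0)/N$. Keeping $\mu$ fixed, perform $N$ rounds. Each consists of a corrector step followed by the step defined by

$$\Delta s=M\Delta x+u,\qquad d_x+d_s=0.$$

The second step adds $u$ to the current right-hand side and has $\Delta x=-(M+P(w^{-1}))^{-1}u$. Hence

$$\|d_x\circ d_s\|\le\|d_x\|^2=-\frac{\langle\Delta x,\Delta s\rangle}{\mu}\le\frac{\beta(\beta+1)\|u\|^2}{\mu}\le\frac{18\beta^2r}{N^2}<\frac{3\tau}8 .$$

Lemmas 5.3 and 5.2, with $\vartheta=0$, show that each round preserves interiority and $\sigma\le\tau$. After $N=O(\beta^2\sqrt r)$ rounds the pair is feasible for $q$, and Theorem 5.1 applies. □

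## 6 Conclusions

On every symmetric cone, positivity of the staircase minors is equivalent to spectral non-reversal of signs and to unique solvability with Lipschitz dependence on the right-hand side. The associated handicap identifies the operators for which the full-step corrector–predictor method works, with fixed parameters, for all right-hand sides. This class contains the Cartesian $P_*(\kappa)$ operators proposed in [1], as well as nonmonotone operators on simple cones.

In general the minors form continuous families, and we claim no efficient test of their positivity. Theorem 3.2 also describes only the interior of the class of finite handicap in terms of minors. We do not know whether the whole class has a description like Väliaho's theorem [23], which identifies it on the orthant with the sufficient matrices.
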